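# Adaptively weighted Fisher's method is Bahadur optimal for dependent studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's method and its adaptively weighted (AW) version attain the largest possible Bahadur slope when independent p-values are combined. In genomic meta-analysis, however, studies often share subjects or measure correlated traits. We determine the largest slope, and a method attaining it, for every dependence model that contains independence and is closed under adding independent replicates. The method maximizes a weighted Fisher statistic over a convex set of weights determined by the model. Its finite-sample validity follows from a new maximal inequality: the moment generating function of the maximized statistic never exceeds that of Fisher's statistic under independence. No fixed weights are optimal unless the studies are independent. The optimal weights solve a linear program for overlapping samples and a nonnegative least squares problem for Gaussian dependence. For overlapping samples we also prove consistency of the weights and second-order lower bounds. These show, already for independent studies, that AW-Fisher's method is second-order optimal, whereas Fisher's p-value loses a factor of order $n$ for each null study.

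**Key words:** adaptive weights; asymptotic Bahadur optimality; Brascamp–Lieb inequality; combining p-values; meta-analysis; overlapping samples.

## 1. Introduction

A meta-analysis of omics data often has only one p-value per study to work with. For independent studies, Littell and Folks (1971, 1973) showed that Fisher's combination has asymptotic Bahadur optimality (ABO): its p-value decays at the fastest possible exponential rate. Li and Tseng (2011) introduced AW-Fisher's method, which chooses a weight of 0 or 1 for each study from the data. Fang et al. (2019) showed that these weights are consistent and that the test is also ABO, and Fang, Chang and Tseng (2022) classified further methods in the same way. These results assume independence. They also show no gain in efficiency from adapting the weights, since Fisher's method is optimal without doing so.

Studies that reuse cohorts or controls are dependent. When the joint law of the test statistics is known or estimable, a standard statistic can be recalibrated (Brown, 1975; Lin and Sullivan, 2009; Yu et al., 2024). One can also retain only studies that do not overlap (Zhang, Friede and Mathes, 2026). Admissible methods under arbitrary dependence were studied by Vovk, Wang and Wang (2022), and negative dependence by Chi, Ramdas and Wang (2022). The harmonic mean and Cauchy combinations (Wilson, 2019; Liu and Xie, 2020) have approximately correct tails under broad conditions (Yang and Xue, 2026), but they never report less than the smallest input p-value. To our knowledge, the best attainable slope has not been determined for general models between independence and arbitrary dependence.

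As an example, take $K$ studies in which every pair shares some subjects but no subject appears in three studies. Suppose that all the tests have slope $s$. The Bonferroni, harmonic mean and Cauchy methods have slope $s$, as does any selection of non-overlapping studies. We show that the optimal slope is $Ks/2$. It is attained, with no assumption on the tests, by an AW-Fisher method that allows fractional weights. Our main results, Theorems 1 and 3, show that AW-Fisher's method with the right weight set is optimal in general.

That weight set is a version of the hypercontractivity, or Brascamp–Lieb, region (Ahlswede and Gács, 1976). To compute it we use inequalities of Finner (1992) and of Chen, Dafnis and Paouris (2015). Finner's inequality has been applied to sums with *fixed* weights by Ramon, Wang and Guo (2014) and Pelekis, Ramon and Wang (2015). Here the weights are chosen from the data.

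Section 2 defines the method and proves its validity. Section 3 treats consistency of the weights, Section 4 proves ABO, and Section 5 gives the second-order results. A numerical example follows in Section 6 and conclusions in Section 7.

## 2. Adaptively weighted Fisher's method under dependence

### 2.1 The method

Study $k$ observes data $Y_k$, in an arbitrary measurable space, and reports $p_k=p_k(Y_k)\in(0,1]$, for $k=1,\dots,K$ with $K\ge2$. Under the global null hypothesis each $p_k$ is *valid*, meaning $P(p_k\le\alpha)\le\alpha$ for all $\alpha$. Write $X_k=-\log p_k$. Inequalities and square roots of vectors are coordinatewise.

A *dependence model* $\mathcal M$ is a class of joint null laws of $(Y_1,\dots,Y_K)$ with two properties.

* **(M1)** It contains the law of $K$ independent uniform variables.
* **(M2)** If $(Y_k)_{k}$ and $(Y'_k)_{k}$ are independent and have laws in $\mathcal M$, then so does $((Y_k,Y'_k))_{k}$.

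Condition (M2) says that adding an independent batch of data preserves the assumption on dependence. A Borel function $F:(0,1]^K\to[0,1]$ is *valid for $\mathcal M$* if $F(p_1,\dots,p_K)$ is a valid p-value for every law in $\mathcal M$ and every choice of valid tests.

The *weight set* $W$ consists of all $w\in[0,\infty)^K$ such that

$$P(Y_k\in A_k\text{ for all }k)\le\prod_{k=1}^KP(Y_k\in A_k)^{w_k}\tag{1}$$

for all laws in $\mathcal M$ and all measurable sets $A_k$, with $0^0=1$. This set is closed and convex, contains the unit vectors, and is preserved when coordinates are decreased. By (M1) it lies in $[0,1]^K$. Define

$$h(x)=\max_{w\in W}w\cdot x,\qquad T=h(X)=\max_{w\in W}\Big\{-\sum_kw_k\log p_k\Big\}.$$

By (1), under the null hypothesis,

$$P(X\ge x)\le e^{-h(x)}\qquad(x\ge0).\tag{2}$$

For $d>0$ let $B_d(t)=(et/d)^de^{-t}$ if $t\ge d$, and $B_d(t)=1$ otherwise. The combined p-value is

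$$P_{AW}=B_K(T).$$

We write $\Gamma_d$ for a gamma variable with shape $d$ and scale 1, so that $2\Gamma_d\sim\chi^2_{2d}$.

### 2.2 Two models

In the *overlap model* the data come from independent cohorts $Z_1,\dots,Z_M$. A known matrix $A=(a_{kj})$ has $a_{kj}=1$ if study $k$ uses cohort $j$, and $a_{kj}=0$ otherwise. Each study uses at least one cohort, and $Y_k$ is any function of the cohorts it uses. The laws of the cohorts are arbitrary, so (M1) and (M2) hold.

**Proposition 1.** *In the overlap model,*

$$W=\Big\{w\ge0:\sum_ka_{kj}w_k\le1\text{ for all }j\Big\},\qquad h(x)=\min\Big\{\sum_jy_j:y\ge0,\ Ay\ge x\Big\}.$$

*Proof.* Finner's (1992) inequality states that, for $w$ in this polytope and measurable $f_k\ge0$,

$$E\prod_kf_k(Y_k)^{w_k}\le\prod_k\{Ef_k(Y_k)\}^{w_k}.\tag{3}$$

Taking indicators gives (1). Conversely, let $Z_j$ be uniform. Use the event $\{Z_j\le1/2\}$ for the studies containing cohort $j$, and the sure event for the others. Then (1) gives $\sum_ka_{kj}w_k\le1$. The formula for $h$ is linear programming duality. ∎

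For disjoint studies, $W=[0,1]^K$, whose vertices are the weights of Li and Tseng. A single common cohort allows arbitrary dependence and gives $T=\max_kX_k$.

The overlap model ignores how large the shared cohorts are. The *Gaussian model* uses such quantitative information. Fix a positive definite correlation matrix $R$ with nonnegative entries. Let $Y_k$ be any function of $G_k$, where $G_1,\dots,G_K$ are jointly Gaussian centered vectors of any finite dimensions. Assume that the canonical correlations between $G_k$ and $G_l$ are at most $R_{kl}$. Condition (M1) is clear, and (M2) follows from the Cauchy–Schwarz inequality.

**Proposition 2.** *In the Gaussian model,*

$$W=\{w\ge0:\operatorname{diag}(w)\preceq R^{-1}\},\qquad h(x)=\max_{b\ge0}\{2b\cdot\sqrt x-b^\top Rb\}.$$

*If $b$ is the maximizer, then $h(x)=b^\top Rb$. Optimal weights are $w_k=b_k/\sqrt{x_k}$ when $b_k>0$, and $w_k=0$ otherwise.*

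*Proof.* Put $D=\operatorname{diag}(w)$ and $H=D^{1/2}RD^{1/2}$. The condition $D\preceq R^{-1}$ says that the largest eigenvalue of $H$ is at most 1.

Assume this condition and discard the studies of weight zero. For any vectors $u_k$, with $\sigma_k^2=\operatorname{Var}(u_k\cdot G_k)$,

$$\operatorname{Var}\Big(\sum_ku_k\cdot G_k\Big)\le\sigma^\top R\sigma\le\sum_k\sigma_k^2/w_k.$$

Thus the joint covariance is dominated by the block diagonal matrix with blocks $\operatorname{Cov}(G_k)/w_k$. By Chen, Dafnis and Paouris (2015, Theorem 1(i)), this domination implies (3). Hence $w\in W$.

For the converse let $Z\sim N(0,R)$ and $\pi_R=P(Z\in[0,1]^K)>0$. Shifting the mean gives, for $b\ge0$,

$$P(Z\ge\sqrt2Rb)=e^{-b^\top Rb}E\big[e^{-\sqrt2\,b\cdot Z};Z\ge0\big]\ge\pi_Re^{-b^\top Rb-\sqrt2|b|_1}.\tag{4}$$

Also $P(|Z_k|\ge\sqrt2z)\le e^{-z^2}$ for $z\ge0$. If $w\in W$, apply (1), replace $b$ by $rb$ and let $r\to\infty$. This gives $b^\top RDRb\le b^\top Rb$ for all $b\ge0$. The largest eigenvalue $\mu$ of $H$ has a nonnegative eigenvector $\xi$. Taking $b=D^{1/2}\xi$ yields $\mu^2\le\mu$, so $\mu\le1$.

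Now let $b$ be the maximizer and put $z=Rb$. The optimality conditions are $z\ge\sqrt x$, with equality wherever $b_k>0$. So the maximum equals $b^\top Rb$. Every $w\in W$ satisfies

$$w\cdot x\le z^\top Dz\le z^\top R^{-1}z=b^\top Rb.$$

The stated weights attain this value and satisfy $DRb=b$. On the support of $b$, the nonnegative matrix $DR$ therefore has a positive eigenvector with eigenvalue 1. Its spectral radius is 1, and these weights belong to $W$. ∎

Here $2T$ has the form of the one-sided likelihood ratio statistic of Kudô (1963), evaluated at the scores $\sqrt{-2\log p_k}$.

### 2.3 The null distribution

The set $W$ may have infinitely many extreme points, so a union bound does not calibrate $T$. We use a change of variables instead. Its Jacobian estimate is in the spirit of the transport argument of Barthe (1998).

Fix $\tau>0$ and a set $S$ of $m\ge1$ studies. For $x\in(0,\infty)^S$, let $v(x)=v^S(x)$ maximize $e^{\tau w\cdot x}\prod_{k\in S}w_k$ over the projection of $W$ onto $\mathbb R^S$. This maximizer is positive, and it is unique by strict concavity of the logarithm. Padded with zeros, it belongs to $W$.

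**Lemma 1.** *For every Borel function $g\ge0$,*

$$\int_{(0,\infty)^S}g(v(x)\cdot x)\prod_{k\in S}v_k(x)\,dx\le\int_0^\infty g(y)\frac{y^{m-1}}{(m-1)!}\,dy.$$

*Proof.* Write $v=v(x)$ and $v'=v(x')$. Optimality gives $\sum_k(\tau x_k+1/v_k)(v'_k-v_k)\le0$, and the same inequality with the two points exchanged. Adding them,

$$\tau(x-x')\cdot(v-v')\ge\sum_k\frac{(v_k-v'_k)^2}{v_kv'_k}\ge|v-v'|_2^2.\tag{5}$$

Thus $v$ is Lipschitz. Consider the locally Lipschitz map $\Phi(x)=(x_kv_k(x))_{k\in S}$ of $(0,\infty)^S$ into itself. If $\Phi(x)=\Phi(x')=y$, then

$$(x-x')\cdot(v-v')=-\sum_k\frac{y_k(x_k-x'_k)^2}{x_kx'_k},$$

and (5) forces $x=x'$. So $\Phi$ is injective.

At a point of differentiability, (5) gives $\xi^\top(\nabla v)\xi\ge0$ for all $\xi$. A principal submatrix of $\nabla v$ therefore has no negative real eigenvalue, and its determinant is nonnegative. Expanding in principal minors,

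$$\det\nabla\Phi=\det\{\operatorname{diag}(v)+\operatorname{diag}(x)\nabla v\}\ge\prod_kv_k.$$

By the area formula, the left side of the lemma is at most $\int_{(0,\infty)^S}g(\sum_ky_k)\,dy$. This equals the right side. ∎

**Theorem 1.** *For every dependence model, under the null hypothesis,*

$$Ee^{\tau T}\le(1-\tau)^{-K}\qquad(0<\tau<1).\tag{6}$$

*Equality holds in the independence model with uniform p-values. The p-value $P_{AW}$ is valid, and*

$$\limsup_{t\to\infty}\frac{P(T\ge t)}{P(\Gamma_K\ge t)}\le eK.$$

*Proof.* Fix any $\tau>0$ and $t>0$. Let $X'=X$ if $T\le t$, and $X'=tX/T$ otherwise. Choose $w\in W$ with $w\cdot X'=h(X')=\min(T,t)$. Multiplying the identities

$$e^{\tau w_kX'_k}=1+\tau\int_0^{X'_k}w_ke^{\tau w_kx}\,dx$$

gives

$$e^{\tau\min(T,t)}=1+\sum_{S\ne\emptyset}\tau^{|S|}\int_{0<x\le X'_S}e^{\tau w_S\cdot x}\prod_{k\in S}w_k\,dx.$$

Replacing the random vector $w_S$ by the nonrandom vector $v^S(x)$ can only increase each integrand. On the region of integration, $x\le X_S$ and $v^S(x)\cdot x\le h(X')\le t$. By (2), $P(X_S\ge x)\le e^{-v^S(x)\cdot x}$. Therefore

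$$Ee^{\tau\min(T,t)}\le1+\sum_{S\ne\emptyset}\tau^{|S|}\int_{(0,\infty)^S}1\{v^S(x)\cdot x\le t\}\,e^{(\tau-1)v^S(x)\cdot x}\prod_{k\in S}v^S_k(x)\,dx.$$

Lemma 1 now gives

$$Ee^{\tau\min(T,t)}\le1+\sum_{m=1}^K\binom Km\tau^m\int_0^te^{(\tau-1)y}\frac{y^{m-1}}{(m-1)!}\,dy.\tag{7}$$

For $\tau<1$ let $t\to\infty$. The right side tends to $\{1+\tau/(1-\tau)\}^K$, which proves (6). In the independence model with uniform p-values, $T\sim\Gamma_K$ and equality holds.

For $t>K$, Markov's inequality with $\tau=1-K/t$ gives $P(T\ge t)\le B_K(t)$. Since $B_K$ decreases continuously from 1 to 0, $P_{AW}$ is valid.

Finally, take $\tau=K/(K-1)$ in (7). Markov's inequality gives

$$P(T\ge t)\le\{1+o(1)\}\frac{\tau^K}{\tau-1}\,\frac{t^{K-1}e^{-t}}{(K-1)!},$$

and $\tau^K/(\tau-1)=K\{1+1/(K-1)\}^{K-1}\le eK$. ∎

Thus the Chernoff bound for Fisher's statistic already covers both the dependence and the search over weights.

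## 3. Consistency of the weight estimates

We use the asymptotic setting of Fang et al. (2019). The number of studies is fixed, $n$ is the average sample size, and $n_k/n\to\lambda_k$. Test $k$ has exact slope $c_k(\theta)$, so that almost surely

$$\frac2nX_k\to s_k:=\lambda_kc_k(\theta)\in[0,\infty).\tag{8}$$

Nothing is assumed about dependence under the alternative.

Let $S=\{k:s_k>0\}$ be nonempty. Let $w^*$ maximize $w\cdot s$ among the $w\in W$ that vanish outside $S$. In the overlap model, $w^*$ is unique unless $s_S$ lies in one of finitely many hyperplanes, and it is then a vertex of $W$. For independent studies it is the indicator of $S$. Under overlap it also discounts studies that repeat evidence found in others.

A maximizer of $w\cdot X$ may give weight to a null study. As in the original method, we prevent this by charging for degrees of freedom. In the overlap model, let $\mathcal V$ be the set of nonzero vertices of $W$. For $w\in\mathcal V$ put $d(w)=\sum_kw_k$ and

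$$L(w)=\begin{cases}P(\Gamma_{d(w)}\ge t)\big|_{t=w\cdot X}&\text{if }w\text{ is binary},\\ B_{d(w)}(w\cdot X)&\text{otherwise}.\end{cases}$$

Each $L(w)$ is a valid p-value. In the first case the selected studies are disjoint, hence independent. In the second, (3) gives $Ee^{\tau w\cdot X}\le(1-\tau)^{-d(w)}$. Define

$$\hat w=\arg\min_{w\in\mathcal V}L(w),\qquad P_V=\min\{1,|\mathcal V|\,L(\hat w)\}.$$

Then $P_V$ is valid. For independent studies, $\hat w$ is exactly the estimate of Li and Tseng, and $P_V$ is the Bonferroni bound on their p-value.

Put $\kappa(w)=d(w)-1$ for binary $w$, and $\kappa(w)=d(w)$ otherwise. Up to positive constants depending only on $A$,

$$L(w)\asymp(1+w\cdot X)^{\kappa(w)}e^{-w\cdot X}.\tag{9}$$

**Theorem 2.** *In the overlap model, suppose that (8) holds, that $w^*$ is unique, and that $p_k$ is valid for $k\notin S$. Then, for some $C,\delta>0$,*

$$P(\hat w\ne w^*)\le\frac Cn+P\Big(\max_{k\in S}|2X_k/n-s_k|>\delta\Big)\to0.$$

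*Proof.* Consider the event that $|2X_k/n-s_k|\le\delta$ for $k\in S$ and $X_k\le\log n-C_0$ for $k\notin S$. The second condition fails with probability at most $Ke^{C_0}/n$. We show that $L(w)>L(w^*)$ on this event for every other $w\in\mathcal V$, when $\delta$ is small and $C_0$ and $n$ are large.

If $w\cdot s<w^*\cdot s$, then $(w^*-w)\cdot X$ is at least a positive multiple of $n$. The claim follows from (9).

Otherwise, uniqueness gives $w=w^*+u$, where $u\ge0$ is nonzero and supported outside $S$. If $w$ is binary then so is $w^*$. Hence in every case $\kappa(w)-\kappa(w^*)\ge|u|_1$. By (9),

$$\frac{L(w)}{L(w^*)}\ge c\,n^{|u|_1}e^{-u\cdot X}\ge c\,e^{C_0|u|_1},$$

where $c>0$ does not depend on $C_0$. For large $C_0$ this exceeds 1 at each of the finitely many vertices. ∎

## 4. The asymptotic Bahadur optimality of AW-Fisher's method

We return to a general model. For $x\ge0$ define

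$$I(x)=-\log\sup P(Y_k\in A_k\text{ for all }k),$$

where the supremum is over all laws in $\mathcal M$ and all sets with $P(Y_k\in A_k)\le e^{-x_k}$ for every $k$. The first lemma extends the orthant argument of Littell and Folks (1973).

**Lemma 2.** *If $F$ is valid for $\mathcal M$, then $F(e^{-x_1},\dots,e^{-x_K})\ge e^{-I(x)}$.*

*Proof.* Take a law and sets as above. Let study $k$ report $e^{-x_k}$ on $\{Y_k\in A_k\}$ and 1 elsewhere. These p-values are valid. On the intersection of the events, the combined p-value equals $\alpha=F(e^{-x_1},\dots,e^{-x_K})$. Validity of $F$ bounds the probability of the intersection by $\alpha$. ∎

The next lemma shows that (2) has the right exponent. For products of a fixed law, results of this kind are known as small-set expansion theorems; see Yu (2021).

**Lemma 3.** *If $x_n\ge0$ and $x_n/n\to x$, then $I(x_n)/n\to h(x)$.*

*Proof.* By (1) and (M1), $h(x)\le I(x)\le|x|_1$. The function $I$ is nondecreasing. Applying (M2) to product sets shows that $I(x+x')\le I(x)+I(x')$. Consequently

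$$I(x')\le I(x)+I((x'-x)_+)\le I(x)+|x'-x|_1,$$

so $I$ is Lipschitz. By Fekete's lemma,

$$\bar I(x):=\lim_{r\to\infty}\frac{I(rx)}r=\inf_{r>0}\frac{I(rx)}r$$

exists, and $h\le\bar I\le I$. It remains to prove $\bar I\le h$.

The function $\bar I$ is nondecreasing, subadditive and positively homogeneous. Hence $x\mapsto\bar I(x_+)$ is a finite sublinear function on $\mathbb R^K$. It is therefore the support function of

$$U=\{u:u\cdot x\le\bar I(x_+)\text{ for all }x\in\mathbb R^K\}.$$

Taking $x$ to be minus a unit vector shows that every $u\in U$ is nonnegative.

Given a law in $\mathcal M$ and sets of positive probability, put $x_k=-\log P(Y_k\in A_k)$. For $u\in U$,

$$-\log P(Y_k\in A_k\text{ for all }k)\ge I(x)\ge\bar I(x)\ge u\cdot x.$$

This is (1), which is trivial if some set has probability zero. Thus $U\subseteq W$ and $\bar I\le h$. ∎

**Theorem 3.** *Let $\mathcal M$ be any dependence model and assume (8).*

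*(a) The exact slope of $P_{AW}$ is*

$$c_{AW}(\theta)=h(s)=\max_{w\in W}\sum_{k=1}^Kw_k\lambda_kc_k(\theta).$$

*(b) Every sequence of methods $F_n$ valid for $\mathcal M$ satisfies, almost surely,*

$$\limsup_{n\to\infty}-\frac2n\log F_n(p_1,\dots,p_K)\le c_{AW}(\theta).$$

*Thus AW-Fisher's method is ABO.*

*(c) Suppose that valid methods $F_n$ depend on the p-values only through $u\cdot X$, for a fixed nonzero $u\ge0$. There is a study such that, when it alone has positive slope, their Bahadur efficiency relative to $P_{AW}$ is at most $h(\mathbf 1)/K$. This bound is less than 1 unless the studies are independent under every law in $\mathcal M$.*

*Proof.* (a) By continuity and homogeneity, $2T/n\to h(s)$. Also $-\log B_K(T)=T-O(\log(2+T))$.

(b) Lemma 2 gives $-\log F_n\le I(X)$, and Lemma 3 gives $2I(X)/n\to h(s)$.

(c) Normalize so that $\sum_ku_k=1$. Then $F_n$ takes the same value at $X$ and at $(u\cdot X)\mathbf 1$. By Lemmas 2 and 3, its slope is at most $(u\cdot s)h(\mathbf 1)$. Choose $k$ with $u_k\le1/K$. When only $s_k$ is positive, this bound is at most $s_kh(\mathbf 1)/K$, while $h(s)=s_k$.

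Finally, $h(\mathbf 1)=K$ means that $\mathbf 1\in W$. In that case apply (1) to the $2^K$ choices of the sets $A_k$ or their complements. Both sides sum to 1, so equality holds throughout. This is independence. ∎

Part (c) applies to Fisher's statistic under any valid recalibration. At the other extreme, a method that never reports less than $\min_kp_k$ has slope at most $\max_ks_k$. Its efficiency at equal slopes is at most $1/h(\mathbf 1)$.

In the two models of Section 2.2 the lower bound has a finite-sample form.

**Corollary 1.** *(a) In the overlap model, every valid $F$ satisfies $F\ge e^{-T}$ at every vector of p-values. Hence $P_{AW}\le(eT/K)^KF$ whenever $T\ge K$. The method $P_V$ is also ABO.*

*(b) In the Gaussian model, let $F$ be nondecreasing. Suppose only that it is valid for the one-sided z-tests based on $Z\sim N(0,R)$, or only for the two-sided ones. Then $F\ge\pi_R\exp(-T-\sqrt{2KT})$.*

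*Proof.* (a) Let $y$ solve the minimization in Proposition 1. Take uniform cohorts and the events $\{Z_j\le e^{-y_j}\text{ whenever }a_{kj}=1\}$. They have probabilities at most $e^{-x_k}$, and their intersection has probability at least $e^{-h(x)}$. So $I=h$, and Lemma 2 applies. The slope of $P_V$ is $h(s)$ by (9).

(b) Let $b$ be as in Proposition 2. On the event in (4), the $k$th z-test has p-value at most $e^{-x_k}$. By monotonicity and validity, $F(e^{-x_1},\dots,e^{-x_K})$ is at least the probability of this event. Now use $b^\top Rb=h(x)$ and $|b|_1^2\le K|b|_2^2\le Kb^\top Rb$. ∎

So a monotone method gains no slope from knowing that the tests are z-tests with correlation exactly $R$. For example, suppose that all correlations are bounded by $\rho$, that $m$ studies have slope $s$, and that the rest are null. The optimal slope is then $ms/\{1+(m-1)\rho\}$.

Overlap need not cause any loss relative to pooling the data. Let $Z_j\sim N(\sqrt n\,\theta_j,1)$, let each study apply the chi-squared test to its cohorts, and let each cohort be used by exactly $r$ studies. Then $s_k=\sum_ja_{kj}\theta_j^2$. Taking $w_k=1/r$ and $y_j=\theta_j^2$ in Proposition 1 gives $h(s)=\sum_j\theta_j^2$. This is the slope of the chi-squared test on all the cohorts.

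## 5. Second-order optimality

Exact slopes ignore powers of $n$ in the p-value. For second-order comparisons of independent tests, see Cohen, Marden and Singh (1982). We bound the best power of $n$ in the overlap model. Since a method can be tailored to a particular alternative, the bound allows a small exceptional set, as in Rissanen (1984).

**Theorem 4.** *In the overlap model, fix a nonempty set $S$ of studies and values $x_k\ge0$ for $k\notin S$. For Lebesgue-almost every $s\in(0,\infty)^S$, there are a cube $Q$ centered at $s/2$ and a constant $C$ such that the following hold for all large $n$, with $d=d(w^*)$.*

*(a) For all $x_S\in nQ$, the value of $P_V$ at $X=x$ is at most $Cn^{\kappa(w^*)}e^{-w^*\cdot x}$.*

*(b) For every valid $F$ and every $\varepsilon>0$, the points $x_S\in nQ$ with*

$$F(e^{-x_1},\dots,e^{-x_K})\le\varepsilon n^{d-1}e^{-w^*\cdot x}\tag{10}$$

*occupy at most a fraction $C\varepsilon$ of the volume of $nQ$.*

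*Proof.* Part (a) follows from (9). For (b), we construct a null law that gives enough probability to $nQ$.

*Step 1: the linear program.* Put $c=s/2$. Minimize $\sum_jy_j$ subject to

$$\sum_ja_{kj}y_j-\sigma_k=c_k\quad(k\in S),\qquad y\ge0,\quad\sigma\ge0.$$

Almost every $c$ lies outside the span of any $|S|-1$ columns of this system. An optimal basic solution then has exactly $|S|$ positive variables. Let $J=\{j:y_j>0\}$ and $E=\{k\in S:\sigma_k=0\}$. The matrix $A_{EJ}$ is square and invertible. By complementary slackness, $w^*$ vanishes outside $E$ and

$$\sum_{k\in E}w^*_ka_{kj}=1\qquad(j\in J).\tag{11}$$

Let $\beta=A_{EJ}^{-1}\mathbf 1$, whose entries may have either sign. By (11), $\sum_j\beta_j=d$.

For $k\in S$, the set $J_k=\{j\in J:a_{kj}=1\}$ is nonempty. Choose $\delta\in(0,1/2)$ smaller than every $y_j$, $j\in J$, and every $c_k$, $k\in S$, and such that

$$\sum_{j\in J_k}(y_j-\delta)>c_k+\delta\qquad(k\in S\setminus E).\tag{12}$$

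*Step 2: a null law.* Place independent variables $V_j$ in the cohorts $j\in J$. Let $V_j$ have density $n^{\beta_j-1}e^{-v}$ on $[n(y_j-\delta),n(y_j+\delta)]$, and let it equal $-\infty$ with the remaining probability. This is possible for large $n$. Give each study an independent randomizer, stored in one of its cohorts. Define the tests as follows.

* For $k\in E$, let $X_k=(\sum_{j\in J_k}V_j)_+$. With $m=|J_k|$, we have $\sum_{j\in J_k}(\beta_j-1)=1-m$. So the density of $X_k$ on $(0,\infty)$ is at most $n^{1-m}(2\delta n)^{m-1}e^{-x}\le e^{-x}$.
* For $k\in S\setminus E$, let $X_k$ be uniform on $[n(c_k-\delta),n(c_k+\delta)]$ if all $V_j$, $j\in J_k$, are finite, and let $X_k=0$ otherwise. By (12), $P(X_k>0)\le e^{-n(c_k+\delta)}$ for large $n$.
* For $k\notin S$, let $X_k=x_k$ with probability $e^{-x_k}$, and $X_k=0$ otherwise.

In each case $e^{-X_k}$ is a valid p-value that uses only the cohorts of study $k$.

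Choose $Q$ so small that every $q\in Q$ satisfies $|A_{EJ}^{-1}q_E-y_J|_\infty<\delta$ and $|q-c|_\infty<\delta$. When all the $V_j$ are finite, $X_E=A_{EJ}V$, and $\sum_jV_j=w^*\cdot X$ by (11). Restrict the law of $X_S$ to the event that all the $V_j$ are finite and $X_k=x_k$ for all $k\notin S$. On $nQ$ this measure has density at least

$$\gamma\,n^{d-|S|}e^{-w^*\cdot x},\tag{13}$$

where $\gamma>0$ does not depend on $n$.

*Step 3: the volume bound.* For an integer $i$, let $\Omega_i$ be the set of $x_S\in nQ$ that satisfy (10) and $i\le w^*\cdot x<i+1$. On this set $F\le\varepsilon n^{d-1}e^{-i}$. Validity of $F$ and (13) give

$$\gamma\,n^{d-|S|}e^{-i-1}\operatorname{vol}(\Omega_i)\le\varepsilon n^{d-1}e^{-i}.$$

Hence $\operatorname{vol}(\Omega_i)\le(e/\gamma)\varepsilon n^{|S|-1}$. Only $O(n)$ of these sets are nonempty, and $\operatorname{vol}(nQ)$ is of order $n^{|S|}$. This proves (b). ∎

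When $w^*$ is binary, the powers of $n$ in (a) and (b) agree. A valid method can then beat $P_V$ by a factor $r$ only on a fraction $O(1/r)$ of the cube.

This applies in particular to the original AW-Fisher method for independent studies. Its p-value is at most of order $n^{|S|-1}e^{-\sum_kx_k}$, whereas Fisher's p-value is of order $n^{K-1}e^{-\sum_kx_k}$. So **each null study costs Fisher's method a factor of order $n$**, and adaptive weighting removes this cost.

More generally, join two studies by an edge if they overlap. All vertices of $W$ are binary exactly when this graph is perfect and every clique has a common cohort (Chvátal, 1975). In those designs $P_V$ is second-order optimal. In all other designs, selecting non-overlapping studies loses at first order for some slopes $s$.

For fractional $w^*$, the bounds in Theorem 4 differ by one factor of $n$. The gap cannot be closed by replacing $B_d$ with the $\chi^2_{2d}$ tail.

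**Proposition 3.** *Let $K\ge3$ studies use $K$ cohorts, with study $k$ omitting only cohort $k$. Let $w=\mathbf 1/(K-1)$ and $d=K/(K-1)$. For all large $t$ there are valid tests with $P(w\cdot X\ge t-d)\ge\lfloor t/(2K^2)\rfloor e^{-t}$. In contrast, $P(\Gamma_d\ge t-d)\asymp t^{1/(K-1)}e^{-t}$.*

*Proof.* For integers $1\le m\le t/(2K^2)$, put $y_j(m)=t/K+m$ for $j<K$ and $y_K(m)=t/K-(K-1)m$. These numbers sum to $t$ and are at least $t/(2K)$. For large $t$, cohort $j$ can therefore carry disjoint events $E_{jm}$ of probabilities $e^{-y_j(m)}$.

Set $X_k=t-y_k(m)-1$ on $\bigcap_{j\ne k}E_{jm}$, and $X_k=0$ elsewhere. Each positive value $x$ has probability $e^{-x-1}$, and the positive values are at least 1 apart. Thus $P(X_k\ge x)\le e^{-x}/(e-1)$ for $x>0$, and the tests are valid. The disjoint events $\bigcap_jE_{jm}$ each have probability $e^{-t}$, and $w\cdot X=t-d$ on each of them. ∎

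## 6. A numerical example

Take $K=10$ in the example of Section 1. Then $W=\{w\ge0:w_k+w_l\le1\text{ for }k\ne l\}$. Its 978 nonzero vertices are the unit vectors and the vectors equal to $1/2$ on at least three studies and 0 elsewhere. The table evaluates four valid combined p-values directly from their formulas.

| Input | Bonferroni | Fixed weights, $B_5(\sum_kX_k/2)$ | $P_{AW}$ | $P_V$ |
|---|---|---|---|---|
| All $p_k=10^{-4}$ | $10^{-3}$ | $9.8\times10^{-14}$ | $9.4\times10^{-10}$ | $9.6\times10^{-11}$ |
| $p_1=10^{-20}$, the rest $0.5$ | $10^{-19}$ | $2.6\times10^{-6}$ | $9.4\times10^{-10}$ | $9.8\times10^{-18}$ |

The selected weights are $(1/2,\dots,1/2)$ in the first row and $(1,0,\dots,0)$ in the second. Each nonadaptive method is best in the case that suits it. Only the adaptive methods pass the genome-wide threshold $5\times10^{-8}$ in both.

## 7. Conclusion

For every dependence model satisfying (M1) and (M2), the largest exact slope of a valid combination is $\max_{w\in W}\sum_kw_k\lambda_kc_k(\theta)$. AW-Fisher's method attains it, with one finite-sample calibration that serves all models. The optimal slope of Littell and Folks and of Fang et al. (2019) is the case $W=[0,1]^K$. Adaptive weights improve the slope when studies are dependent. When studies are independent and some are null, they improve the power of $n$ to its optimal value.

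The optimality statements keep $K$ fixed and require the dependence model to be specified. Except in Corollary 1(b), they compare methods that are valid for all tests within that model. The calibration can be conservative at moderate levels. For fractional weights, the best power of $n$ is determined here only to lie between $d-1$ and $d$.
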